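\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Kh}{\mathit{Kh}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\problem}[3]{%
  \begin{center}\fbox{\begin{minipage}{0.93\textwidth}
  \underline{\textsc{#1}}\\[3pt]
  \textbf{Input:} #2\\
  \textbf{Question:} #3
  \end{minipage}}\end{center}}

\title{A Short Proof that Model Checking\\ Distributed Knowing How is $\Delta_2^p$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and de Haan proved that model checking distributed knowing how is $\Delta_2^p$-complete, for explicitly given finite models whose set of agents is part of the input. We give a shorter proof. It also shows that hardness needs only one proposition letter and the knowing-how modality of the group of all agents.
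\end{abstract}

\section{Introduction}

A knowing-how logic expresses that agents have a way of bringing about a goal. The way may be a plan of several steps \cite{Wang2015} or a single joint move of a coalition \cite{NaumovTao2018}. Liu and Wang's logic of distributed knowing how \cite{DKH2025} allows both: a group follows a multi-step strategy, and each step combines actions of disjoint subgroups. Wang and de Haan \cite{WdH2026} showed that model checking this logic on explicit finite models, with the agents given in the input, is complete for $\Delta_2^p=\mathsf{P}^{\mathsf{NP}}$. Their upper bound verifies a fixpoint algorithm. Their lower bound encodes the problem \textsc{SNSAT} \cite{SNSAT} using four kinds of states, with a new group and a new proposition letter for each level of nesting, and is proved by a double induction.

In this note we simplify both bounds. For membership, the oracle guesses an entire strategy, so no fixpoint is needed. For hardness, we first rewrite an \textsc{SNSAT} instance as a list of clauses to be scanned greedily. The states of our model are then just two copies of that list, all transitions come from one rule, and correctness is a single induction. One group and one proposition letter suffice. The only external result we rely on is the hardness of \textsc{SNSAT}, which is also the starting point of \cite{WdH2026}.

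Several ingredients are borrowed. From \cite{WdH2026} we keep the idea that agents choose literals and that a literal deletes from the successor set the clauses it satisfies. Nesting a formula so that each level settles one more oracle answer is the method of \cite{SNSAT}. It was applied in \cite{LMO2008} to ATL over alternating transition systems, where joint moves are also intersections. The greedy scan is the one used in linear base revision \cite{Nebel1996}, and its hardness is a variant of Krentel's theorem on lexicographically maximal assignments \cite{Krentel1988}. Guessing a whole memoryless strategy is familiar from ATL with imperfect recall \cite{Schobbens2004}. Our contribution is the two-copy model and its analysis.

\section{Preliminaries}

We use the definitions of \cite{DKH2025,WdH2026}. Over a finite, linearly ordered set $I$ of agents, the formulas of $\mathsf{DKH}$ are
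\[
\phi ::= \top \mid p \mid \neg\phi \mid (\phi\wedge\phi) \mid K_G\phi \mid \Kh_G\phi,
\]
with $p$ a proposition letter and $G\subseteq I$ a \emph{group}. A model $\M$ has a set $S$ of states, a valuation $V$, an equivalence relation $\sim_i$ on $S$ for each agent $i$, and a set $A_G$ of \emph{atomic actions} for each group $G$. Each atomic action $a$ has a transition relation ${\xrightarrow{a}}\subseteq S\times S$. One requires $A_\emptyset=\emptyset$, and $A_G\cap A_H=\emptyset$ for $G\subsetneq H$. As in \cite{WdH2026}, an input model is finite and is written out explicitly, with the empty sets $A_G$ omitted. The set $I$ belongs to the input.

Let $[s]_G$ be the class of $s$ under $\bigcap_{i\in G}{\sim_i}$, so that $[s]_\emptyset=S$, and let $[S]_G$ be the set of these classes. The set $A_G^*$ of \emph{distributed actions} of $G$ consists of
\begin{itemize}
\item the atomic actions in $A_H$, for all $H\subseteq G$, and
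\item the tuples $d=\langle d_1,\dots,d_r\rangle$ with $r\ge 2$ and $d_i\in A^*_{G_i}$, where $G_1,\dots,G_r$ are pairwise disjoint nonempty subsets of $G$, sorted by their least agents.
\end{itemize}
The transition relation of a tuple is ${\xrightarrow{d}}=\bigcap_i{\xrightarrow{d_i}}$.

A \emph{strategy} for $G$ is a partial map $\sigma\colon[S]_G\to A_G^*$ such that, for $E\in\dom(\sigma)$, the action $\sigma(E)$ is \emph{executable} on $E$: every state of $E$ has a $\sigma(E)$-successor. The \emph{graph} of $\sigma$ has vertex set $[S]_G$. It has an edge from $E$ to $E'$ if $E\in\dom(\sigma)$ and some state of $E$ has a $\sigma(E)$-successor in $E'$. A \emph{complete execution} is a walk in this graph that is infinite or ends outside $\dom(\sigma)$. It may consist of a single vertex.

We say that $\sigma$ \emph{forces} $X\subseteq S$ from $s$ if every complete execution starting at $[s]_G$ is finite and ends in a class contained in $X$. Write $\sem{\phi}$ for the set of states where $\phi$ holds. Letters and Boolean connectives have their usual meaning, and
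\[
\begin{array}{lcl}
\M,s\models K_G\phi &\text{iff}& [s]_G\subseteq\sem{\phi},\\[2pt]
\M,s\models \Kh_G\phi &\text{iff}& \text{some strategy for $G$ forces $\sem{\phi}$ from $s$.}
\end{array}
\]

\section{The Upper Bound}

The procedure computes $\sem{\psi}$ for all subformulas $\psi$ of the input, innermost first. For $\Kh_G\psi$ it asks an oracle, once for each state $s$, whether $G$ can force the already computed set $\sem{\psi}$ from $s$. We need to see that a successful strategy can be written down and checked efficiently.

\subsection{Correctness}

A \emph{flat action} of $G$ is a nonempty list $(H_1,a_1),\dots,(H_r,a_r)$ in which the $H_i$ are pairwise disjoint nonempty subsets of $G$ and $a_i\in A_{H_i}$. Its transition relation is $\bigcap_i{\xrightarrow{a_i}}$. Note that $r\le|G|$. The first lemma is essentially \cite[Proposition~14]{DKH2025}; we include the proof.

\begin{lemma}\label{flat}
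The distributed actions and the flat actions of $G$ give the same transition relations.
\end{lemma}

\begin{proof}
We flatten a distributed action by induction on its nesting. An atomic action $a\in A_H$ becomes $(H,a)$. For a tuple, concatenate the flat actions of its components, which involve disjoint sets of agents. Conversely, a flat action with $r=1$ has the relation of the atomic action $a_1$. If $r\ge2$, sorting the $H_i$ by least agent turns $\langle a_1,\dots,a_r\rangle$ into a member of $A_G^*$.
\end{proof}

The semantics depends on an action only through its transition relation, so from now on strategies use flat actions.

\begin{lemma}\label{graph}
In a finite model, $\sigma$ forces $X$ from $s$ iff, in the graph of $\sigma$, no cycle is reachable from $[s]_G$ and every reachable class outside $\dom(\sigma)$ is contained in $X$. Loops count as cycles.
\end{lemma}

\begin{proof}
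The graph is finite, so an infinite walk starts at $[s]_G$ iff a cycle is reachable. The ends of the finite complete executions are exactly the reachable classes outside $\dom(\sigma)$.
\end{proof}

\subsection{Complexity}

\problem{CheckDKH}{a finite model $\M$, a state $s$, and a $\mathsf{DKH}$ formula $\phi$.}{is $\phi$ true at $s$ in $\M$?}

\begin{theorem}\label{upper}
\textsc{CheckDKH} belongs to $\Delta_2^p$.
\end{theorem}

\begin{proof}
Given $\M$, $G$, $X$ and $s$, the question whether some strategy for $G$ forces $X$ from $s$ is in $\mathsf{NP}$. Indeed, guess a list of at most $|G|$ pairs $(H,a)$ for each of at most $|S|$ classes. Check that each list is a flat action executable on its class. Then build the graph and test the condition of Lemma~\ref{graph} by graph search.

The procedure above asks at most $|S|\cdot|\phi|$ such questions. All its other steps, including the evaluation of $K_G$, are polynomial-time operations on subsets of $S$.
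\end{proof}

\section{The Lower Bound}

We regard clauses as sets of literals. Given a list $C_1,\dots,C_m$ of clauses, define recursively:
\begin{equation}\label{kept}
C_j\text{ is \emph{kept}}\quad\text{iff}\quad \{C_j\}\cup\{C_h: h<j,\ C_h\text{ is kept}\}\text{ is satisfiable.}
\end{equation}

\problem{GreedySAT}{a nonempty list $C_1,\dots,C_m$ of clauses.}{is $C_m$ kept?}

We derive the hardness of this problem from that of \textsc{SNSAT}. An instance of \textsc{SNSAT} is a sequence of Boolean formulas $F_i(x_1,\dots,x_{i-1},Z_i)$ for $1\le i\le n$, where the variable sets $\{x_1,\dots,x_n\},Z_1,\dots,Z_n$ are pairwise disjoint. It determines a valuation $v$ of $x_1,\dots,x_n$: we have $v(x_i)=\top$ iff $F_i$ has a satisfying assignment that agrees with $v$ on $x_1,\dots,x_{i-1}$. Deciding whether $v(x_n)=\top$ is $\Delta_2^p$-complete under polynomial-time many-one reductions \cite{SNSAT}. By adding auxiliary variables to $Z_i$, we may take each $F_i$ in CNF.

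\begin{lemma}\label{greedy}
\textsc{GreedySAT} is $\Delta_2^p$-hard.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the clauses $C\cup\{\neg x_i\}$, for all $i$ and all clauses $C$ of $F_i$. Thus $\Gamma$ expresses $\bigwedge_i(x_i\to F_i)$. List $\Gamma$ first, followed by $\{x_1\},\dots,\{x_n\}$. Extend $v$ to an assignment $\beta$ by choosing values on $Z_i$ that satisfy $F_i$ whenever $v(x_i)=\top$. Since $\beta$ satisfies $\Gamma$, all of $\Gamma$ is kept.

We show by induction on $i$ that $\{x_i\}$ is kept iff $v(x_i)=\top$. If $v(x_i)=\top$, then $\beta$ satisfies $\{x_i\}$ and all clauses kept earlier. Conversely, let $\alpha$ satisfy $\{x_i\}$ and all clauses kept earlier. Among $x_1,\dots,x_i$, every variable true under $v$ is then true under $\alpha$. So a first disagreement, at some $h\le i$, would have $\alpha(x_h)=\top$ and $v(x_h)=\bot$. But then $\alpha$ would satisfy $F_h$ and agree with $v$ before $x_h$, which gives $v(x_h)=\top$. Hence there is no disagreement, and $v(x_i)=\alpha(x_i)=\top$.
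\end{proof}

\subsection{The reduction}

Let $C_1,\dots,C_m$ be clauses over a nonempty set $Y$ of variables. Put the empty clause $C_0=\emptyset$ in front of the list. It is not kept, so it does not affect the other clauses.

\paragraph{Model}
\begin{itemize}
\item The states are $s^b_j$ for $b\in\{0,1\}$ and $0\le j\le m$. We call $b$ the \emph{side} of the state, and always read sides modulo $2$. The letter $p$ holds exactly on side $0$.
\item The agents are the variables, $I=Y$. Agent $y$ has the atomic actions $y$ and $\neg y$, and no other group has any. Every $\sim_y$ is the identity, so we identify classes with states.
\item From $s^b_j$, a literal $\ell$ leads to
\[
s^b_j\ \text{ if }\ell\notin C_j,\qquad\text{and to}\qquad s^{b-1}_h\ \text{ for each $h<j$ with }\ell\notin C_h .
\]
There are no other transitions.
\end{itemize}

\paragraph{Formula}
Let $\pi_0=p$ and $\pi_1=\neg p$, with indices modulo $2$, so that $\pi_b$ defines side $b$. Put
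\[
\Psi_0=\neg\top,\qquad \Psi_k=\Kh_I(\pi_{k-1}\wedge\neg\Psi_{k-1})\quad(1\le k\le m).
\]

\paragraph{The CheckDKH Instance}
The output is $\langle\M,s^m_m,\Psi_m\rangle$. There are $2m+2$ states, and $\Psi_{k-1}$ occurs just once in $\Psi_k$, so the output is computable in polynomial time.

\subsection{Example}

Take $C_1=\{y\}$, $C_2=\{\neg y\}$ and $C_3=\{\neg y,z\}$. The kept clauses are $C_1$ and $C_3$. The formulas evaluate as follows.
\[
\begin{array}{c|c|c}
k & \sem{\pi_{k-1}\wedge\neg\Psi_{k-1}} & \{j: \M,s^k_j\models\Psi_k\}\\[2pt] \hline
1 & \{s^0_0,s^0_1,s^0_2,s^0_3\} & \{1,2,3\}\\[2pt]
2 & \{s^1_0\} & \{1\}\\[2pt]
3 & \{s^0_0,s^0_2,s^0_3\} & \{1,3\}
\end{array}
\]
Row $k$ identifies the kept clauses correctly for $j\le k$. In the last row, playing $y$ and $z$ together at $s^1_3$ leads only to $s^0_0$ and $s^0_2$. The group may leave $C_2$ unsatisfied because the previous row has rejected it.

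\subsection{Correctness}

A flat action of $I$ amounts to a nonempty set $D$ of literals with no complementary pair. A set of clauses is satisfiable iff some such $D$ meets every clause in it. Intersecting the transition relations, we see that from $s^b_j$ the action $D$ leads exactly to
\begin{equation}\label{succ}
s^b_j\ \text{ if }D\cap C_j=\emptyset,\qquad\text{and to}\qquad s^{b-1}_h\ \text{ for each $h<j$ with }D\cap C_h=\emptyset .
\end{equation}
In particular, every action loops at $s^b_0$, and every action leads from $s^b_j$ to $s^{b-1}_0$ when $j\ge1$. The next lemma shows that the empty clause thereby makes a second step useless.

\begin{lemma}\label{step}
Let $X$ be a set of states on side $b-1$ that contains $s^{b-1}_0$. Then some strategy for $I$ forces $X$ from $s^b_j$ iff
\[
\Delta=\{C_j\}\cup\{C_h: h<j,\ s^{b-1}_h\notin X\}
\]
is satisfiable.
\end{lemma}

\begin{proof}
($\Leftarrow$): Choose a flat action $D$ meeting every clause of $\Delta$. Then $C_j\ne\emptyset$, so $j\ge1$ and $D$ is executable at $s^b_j$. By \eqref{succ}, all its successors lie in $X$. The strategy that plays $D$ at $s^b_j$ and is undefined elsewhere therefore forces $X$.

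($\Rightarrow$): Let $\sigma$ force $X$ from $s^b_j$. By Lemma~\ref{graph}, $\sigma$ is defined at every reachable state outside $X$, and no reachable state has a loop. Hence $s^b_0$ is not reachable, since it is outside $X$ and every action loops there.

As $s^b_j\notin X$, the action $D=\sigma(s^b_j)$ is defined. It meets $C_j$, for otherwise it would loop. Suppose it misses some $C_h$ with $h<j$ and $s^{b-1}_h\notin X$. Then $s^{b-1}_h$ is reachable, and $\sigma$ is defined there. Moreover $h\ge1$, because $s^{b-1}_0\in X$. So the next step can lead to $s^b_0$, a contradiction. Thus $D$ meets every clause of $\Delta$.
\end{proof}

\begin{lemma}\label{correct}
For $0\le j\le k\le m$, we have $\M,s^k_j\models\Psi_k$ iff $C_j$ is kept.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ both statements are false. For $k\ge1$, let $X=\sem{\pi_{k-1}\wedge\neg\Psi_{k-1}}$, a set of states on side $k-1$. By the induction hypothesis, for all $h<k$,
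\[
s^{k-1}_h\notin X\quad\text{iff}\quad C_h\text{ is kept.}
\]
In particular $s^{k-1}_0\in X$, so Lemma~\ref{step} applies with $b=k$. For $j\le k$, its set $\Delta$ is exactly the set in \eqref{kept}.
\end{proof}

The case $j=k=m$ says that the output is a positive instance iff $C_m$ is kept. With Lemma~\ref{greedy}, this proves the lower bound.

\begin{theorem}\label{lower}
\textsc{CheckDKH} is $\Delta_2^p$-hard under polynomial-time many-one reductions. This holds even if the formula has one proposition letter and no modality other than $\Kh_I$, all epistemic relations are the identity, and the only atomic actions are two for each individual agent.
\end{theorem}

Theorems~\ref{upper} and~\ref{lower} give the result of Wang and de Haan.

\begin{corollary}
\textsc{CheckDKH} is $\Delta_2^p$-complete.
\end{corollary}

\section{Conclusion and Future Work}

In the two-copy model, one application of $\Kh_I$ is one satisfiability test, and nesting it under negation carries out the greedy scan. Both the number of agents and the modal depth grow with the instance. It would be natural to see whether the same model yields tight bounds when the modal depth is restricted.

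\begin{thebibliography}{9}

\bibitem{Krentel1988}
Mark W. Krentel (1988): \emph{The Complexity of Optimization Problems}. Journal of Computer and System Sciences 36(3), pp.~490--509.

\bibitem{LMO2008}
Fran\c{c}ois Laroussinie, Nicolas Markey \& Ghassan Oreiby (2008): \emph{On the Expressiveness and Complexity of ATL}. Logical Methods in Computer Science 4(2). arXiv:0804.2435.

\bibitem{SNSAT}
Fran\c{c}ois Laroussinie, Nicolas Markey \& Philippe Schnoebelen (2001): \emph{Model Checking CTL$^+$ and FCTL Is Hard}. In: Foundations of Software Science and Computation Structures, LNCS 2030, Springer, pp.~318--331.

\bibitem{DKH2025}
Bin Liu \& Yanjing Wang (2025): \emph{Distributed Knowing How}. In: Proceedings of TARK 2025, EPTCS 437, pp.~80--97. arXiv:2511.22374.

\bibitem{NaumovTao2018}
Pavel Naumov \& Jia Tao (2018): \emph{Together We Know How to Achieve: An Epistemic Logic of Know-How}. Artificial Intelligence 262, pp.~279--300.

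\bibitem{Nebel1996}
Bernhard Nebel (1996): \emph{How Hard is it to Revise a Belief Base?} Report 83, Institut f\"ur Informatik, Albert-Ludwigs-Universit\"at Freiburg.

\bibitem{Schobbens2004}
Pierre-Yves Schobbens (2004): \emph{Alternating-Time Logic with Imperfect Recall}. Electronic Notes in Theoretical Computer Science 85(2), pp.~82--93.

\bibitem{Wang2015}
Yanjing Wang (2015): \emph{A Logic of Knowing How}. In: Logic, Rationality, and Interaction, LNCS 9394, Springer, pp.~392--405.

\bibitem{WdH2026}
Ziqi Wang \& Ronald de Haan (2026): \emph{The Model Checking Problem for Distributed Knowing How is $\Delta_2^p$-Complete}. arXiv:2606.26709.

\end{thebibliography}

\end{document}
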